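# The minimax misclassification rate of dynamic nonparametric clustering with rare switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a panel can be clustered when units switch clusters rarely and the unknown cluster distributions change arbitrarily over time within a given class. Memberships follow independent Markov chains with switching probability $p\to0$ on a fixed, known number of clusters. Observations are independent given memberships, and there are $N\gg\log(1/p)$ units and $T\gg1/p$ periods. For every dominated class that meets a tail condition and a continuity condition on its learning curve, the answer depends on one number $\rho$. This is $p$ divided by the worst-case information available for classifying one unit from a *labeled* cross-section. Vanishing misclassification is possible if and only if $\rho\to0$. The minimax real-time rate is then $(1+o(1))\rho\log(1/\rho)$, and it is attained with asymptotically no excess switching. The retrospective rate is of order $\rho$. We obtain explicit constants for fixed nonparametric classes and for two Gaussian clusters in any dimension. The procedure uses the class and the transition probabilities, and in general takes exponential time.

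**Key words:** dynamic clustering, minimax risk, flickering, hidden Markov models, supervised learning.

**JEL classification:** C14, C33, C38.

## 1 Introduction

We find the smallest misclassification rate that any method can guarantee in a large panel with moving clusters and persistent memberships. The cluster distributions belong to a general, possibly infinite-dimensional class, and those of one period need not resemble those of the next. Only the persistence of the memberships links the cross-sections.

The problem comes from Custodio João, Schaumburg, Lucas and Schwaab (2022). They seek a model-free method that follows changing clusters, classifies accurately, and avoids "flickering," or spurious switching between clusters. Their method shrinks each observation towards the present center of its former cluster. Their theory covers two univariate clusters with known, fixed centers, where some shrinkage is better than none. It leaves open how small the error can be, what it costs to relearn the clusters every period, and whether removing flickering sacrifices accuracy.

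The closest optimality results concern time-invariant cluster distributions. Khasminskii and Zeitouni (1996) find the exact first-order error of the Bayes filter for a slow chain with known distributions, and Pambukyan and Nersisyan (2026) compare window rules with this benchmark. Gassiat, Kaddouri and Naulet (2023) study clustering in nonparametric hidden Markov models with transition probabilities bounded away from zero. Kaddouri and Ndaoud (2026) treat one slow two-state Gaussian chain. They find the online and offline oracle risks up to constant factors, including the logarithmic gap between them, and give adaptive polynomial-time procedures for an unknown but fixed mean. For networks, Lin and Lei (2024) allow both memberships and parameters to vary, and prove consistency.

We obtain the exact first-order real-time rate for unknown, arbitrarily changing distributions, by one formula for all classes that satisfy our assumptions. These require rare Markov switches, conditionally independent observations, a long and wide panel, and two regularity conditions on the class. The formula involves only a *supervised* problem: classifying one unit after seeing a cross-section with its true labels. Being told the memberships of all other units therefore does not lower the minimax real-time error to first order. This holds even when a single cross-section is far too noisy to cluster. The optimal procedure also switches no more often, to first order, than the units themselves.

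The main difficulty is that a supervised learner for a general class may fail when a few training labels are wrong. We therefore run it on every possible labeling of a training pool. A small validation pool, also unlabeled, identifies labelings that work. It does so with enough confidence to survive the exponentially large search, and with an error that is negligible relative to the evidence needed to declare a switch. The result describes a statistical limit: the procedure is not meant for panels of a few dozen firms.

Several ingredients are borrowed. Using conditionally independent views in place of labels goes back to Blum and Mitchell (1998); see also Balcan and Blum (2010), who screen candidate predictors on unlabeled data, and Steinhardt and Liang (2016). Our validation criterion is a penalized form of the variational formula of Nguyen, Wainwright and Jordan (2010). Leaving out one unit and realigning labels follows Gao et al. (2017). The switching rule is a variant of Page's (1954) cumulative sum, and the real-time lower bound uses a change of measure as in Lai (1998).

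Section 2 describes the model and the procedure. Section 3 states the general results, Section 4 evaluates them for two families of classes, and Section 5 concludes. Appendix A contains the proofs.

## 2 Methodology

### 2.1 Model and loss

The memberships $h_{i,t}\in\{1,\dots,K\}$ of units $i=1,\dots,N$ at dates $t=1,\dots,T$ are independent stationary Markov chains. A unit moves from $k$ to $l\ne k$ with probability $pq_{kl}$, where $K\ge2$ and all $q_{kl}>0$ are fixed. Let $\pi$ be the stationary distribution and $a_{kl}=\pi_kq_{kl}$. We normalize $\sum_{k\ne l}a_{kl}=1$, so that $p$ is the true switching rate. Write $a_*=\min a_{kl}$ and $\pi_*=\min\pi_k$.

Given the memberships, the observations $x_{i,t}$ are independent, and $x_{i,t}$ has law $F_{k,t}$ if $h_{i,t}=k$. The tuples $F_t=(F_{1,t},\dots,F_{K,t})$ form an arbitrary unknown sequence in a class $\mathcal F$. The laws in $\mathcal F$ are dominated by a $\sigma$-finite measure on some measurable space. This space, $\mathcal F$, $p$ and $T$ may all depend on $N$.

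**Assumption 1.** As $N\to\infty$, we have $p\to0$, $pT\to\infty$ and $\log(1/p)=o(N)$.

For membership vectors $h,h'$, let $d(h,h')=\min_\sigma N^{-1}\#\{i:\sigma(h_i)\ne h_i'\}$, where $\sigma$ ranges over permutations of the labels. The misclassification rate and the switching rate of a procedure $\hat h$ are

$$R(\hat h)=\frac1T\sum_{t=1}^T\mathbb E\,d(\hat h_t,h_t),\qquad S(\hat h)=\frac1T\sum_{t=2}^T\mathbb E\,d(\hat h_t,\hat h_{t-1}).$$

A procedure may use $p$, $(q_{kl})$ and $\mathcal F$. It is *real-time* if $\hat h_t$ uses only the data up to date $t$. Let $R^{\rm rt}$ be the infimum of $\sup_{(F_t)}R(\hat h)$ over real-time procedures, and let $R^{\rm all}$ be the infimum over all procedures, including retrospective ones.

### 2.2 Supervised learners

A labeled sample $Z$ of size $n$ from $F\in\mathcal F$ consists of $\lfloor\pi_kn\rfloor$ independent draws from each $F_k$. Given a prior $\nu$ on $\mathcal F$, draw $F\sim\nu$, then $Z$, and then one further independent observation $x\sim F_k$. Denote the law of $(Z,x)$ by $P^\nu_{n,k}$ and its expectation by $\mathbb E_k$.

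Fix $B>0$ and $\eta\in(0,1]$. A *learner* is a measurable score $s(Z,x)\in[-B,B]$. Its *gain* for detecting a move from $k$ to $l$ is

$$\Phi_{kl}(s,\nu)=\mathbb E_l\big[s-2\eta s^2\big]-\mathbb E_k\big[e^s-1+2\eta s^2\big].\tag{1}$$

We write $\Phi_{kl}(s,F)$ when $\nu$ is a point mass. A finite set $\mathcal S$ of learners has *delay at most* $\Gamma$ if, for every finitely supported $\nu$,

$$\sum_{k\ne l}\frac{a_{kl}}{\max_{s\in\mathcal S}\Phi_{kl}(s,\nu)}\le\Gamma,\tag{2}$$

with positive denominators. The procedure takes such a set as its input.

### 2.3 Evidence from unlabeled cross-sections

Choose $\delta\in(0,1/4)$, $M\ge1$ and $N_0\le N$, and put

$$L=\log\frac1{p\Gamma},\quad m=\lceil M\Gamma\rceil,\quad\theta=\frac{a_*M}2,\quad\kappa=\min\Big\{\frac\eta3,\frac{\delta a_*}7\Big\},\quad\zeta=\frac{\pi_*}{20K^2}.$$

Set aside a validation pool $\mathcal V$ of $v=\lceil\delta N_0\rceil$ units and a disjoint training pool $\mathcal A$ of $N_0-v$ units. Cut time into *epochs* with lengths in $[T_0,2T_0]$, where $T_0=\min\{T,\lceil L/p\rceil\}$. The procedure restarts in each epoch. Cut each epoch into *blocks* of $m$ dates, with fewer than $m$ dates left over.

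For each block and each unit $i$, carry out three steps. Sums over $t$ run over the block, and ties are broken by fixed rules.

**Step 1: candidates.** Take any $s\in\mathcal S$ and any disjoint subsets of $\mathcal A\setminus\{i\}$ of sizes $\lfloor\pi_1n\rfloor,\dots,\lfloor\pi_Kn\rfloor$. Treat their date-$t$ observations as a labeled sample $Z_t$. The resulting sequence of functions $f_t=s(Z_t,\cdot)$ is a *candidate* $f$. For $j\in\mathcal V\setminus\{i\}$, compute

$$U_j(f)=\sum_t\big\{f_t(x_{j,t})-\eta f_t(x_{j,t})^2\big\},\qquad W_j(f)=\sum_t\big\{e^{f_t(x_{j,t})}-1+\eta f_t(x_{j,t})^2\big\}.$$

**Step 2: certification.** Disjoint sets $\mathcal V_1,\dots,\mathcal V_K\subset\mathcal V\setminus\{i\}$ form a *certified partition* if each has at least $\pi_*v/2$ members, together they have at least $(1-\zeta)v$ members, and for every $k\ne l$ some candidate $f$ satisfies

$$\min_{j\in\mathcal V_l}U_j(f)-\max_{j\in\mathcal V_k}W_j(f)\ge\theta.\tag{3}$$

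Select a certified partition if there is one.

**Step 3: evidence.** For each $k\ne l$, let $\hat f$ be the candidate that maximizes the difference of medians $\operatorname{med}_{\mathcal V_l}U(f)-\operatorname{med}_{\mathcal V_k}W(f)$. The evidence that unit $i$ belongs to $l$ rather than $k$ is

$$E^{kl}=\sum_t\hat f_t(x_{i,t})-\operatorname{med}_{\mathcal V_k}W(\hat f)-2\kappa M.\tag{4}$$

If no partition is certified, set every $E^{kl}=-\infty$. The block *votes for* $l$ if $l$ is the only label with $E^{kl}>\theta$ for all $k\ne l$.

Units outside the two pools share the same partition, so each block produces at most $N_0+1$ partitions.

### 2.4 Mapping and assignment

List the selected partitions of an epoch in order of their blocks. Rename the sets of each partition to maximize total overlap with the preceding one, and rename the evidence and votes accordingly. This is the mapping step of Custodio João et al. (2022), applied to the validation pool.

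**Real-time rule.** Let $w=\lceil L/\theta\rceil+1$. Each unit starts with label 1. At the end of a block, its label changes from $k$ to $l\neq k$ if, for some $j\in\{2,\dots,w\}$, its last $j$ blocks all voted for $l$ and their values of $E^{kl}$ sum to at least $L$. Otherwise the label is kept.

**Retrospective rule.** Let $g=\lceil4L\rceil$. For block $b$, consider the blocks of the epoch within distance $g$ of $b$. Among label paths on these blocks with at most one change, choose one that agrees with the most votes, and report its value at $b$. Leftover dates keep the last label. Kaddouri and Ndaoud (2026) use the same local segmentation for Gaussian observations.

## 3 Analytical results

The supervised benchmark is defined by Kullback–Leibler divergences:

$$J_{n,kl}(\nu)=\mathrm{KL}\big(P^\nu_{n,l}\,\|\,P^\nu_{n,k}\big),\qquad\Gamma_n(\nu)=\sum_{k\ne l}\frac{a_{kl}}{J_{n,kl}(\nu)},\qquad\Gamma_n=\sup_\nu\Gamma_n(\nu).\tag{5}$$

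The supremum is over finitely supported priors. Thus $1/\Gamma_n$ is a worst-case harmonic mean of the information in one observation, given $n$ labeled peers. By data processing, the learning curve $n\mapsto\Gamma_n$ is nonincreasing.

Fix a function $\psi:(0,\infty)\to[0,\infty]$, independent of $N$, with $\psi(B)\to0$ as $B\to\infty$. A prior $\nu$ is *regular at* $n$ if the laws $P^\nu_{n,k}$ are mutually absolutely continuous and, for all $k\ne l$, we have $0<J_{n,kl}(\nu)<\infty$ and

$$\mathbb E_l\big[\lambda\,\mathbf 1\{\lambda>B\}\big]\le\psi(B)\,J_{n,kl}(\nu)\quad\text{for all }B>0,\qquad\lambda=\log\frac{dP^\nu_{n,l}}{dP^\nu_{n,k}}.\tag{6}$$

**Assumption 2.** For $N/2\le n\le2N$, $\Gamma_n$ is finite and every finitely supported prior is regular at $n$.

**Assumption 3.** $\lim_{\delta\downarrow0}\limsup_{N\to\infty}\Gamma_{(1-\delta)N}/\Gamma_{(1+\delta)N}=1$.

The tail condition (6) holds whenever the ratios $dF_l/dF_k$ are uniformly bounded, because mixing preserves such a bound. Assumption 3 excludes a jump in the learning curve at sample size $N$. It follows from Assumption 2 when $\mathcal F$ does not depend on $N$, since $\Gamma_n$ then decreases to a positive limit.

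**Theorem 1.** *Let Assumptions 1–3 hold and put $\rho=p\Gamma_N$.*

*(a) If $\rho\to0$, then*

$$R^{\rm rt}=(1+o(1))\,\rho\log(1/\rho).$$

*This rate is attained by a real-time procedure with $\sup_{(F_t)}S(\hat h)\le(1+o(1))p$.*

*(b) The ratio $R^{\rm all}/\min\{\rho,1\}$ is bounded away from zero and infinity for large $N$.*

*In particular, each of $R^{\rm rt}$ and $R^{\rm all}$ tends to zero if and only if $\rho\to0$.*

The theorem allows $\Gamma_N\to\infty$, so the information per period may vanish. It also allows $\rho$ to tend to zero arbitrarily slowly. It follows from three propositions, of which the first converts supervised learners into a clustering procedure and needs neither Assumption 2 nor Assumption 3.

For a block $b$, let $\nu_b$ be the empirical distribution of its tuples $F_t$. Define

$$I_{b,kl}=m\max_{s\in\mathcal S}\Phi_{kl}(s,\nu_b),\qquad\Gamma^{(b)}=\sum_{k\ne l}\frac{a_{kl}\,m}{I_{b,kl}},$$

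and let $\bar\Gamma$ be the average of $\Gamma^{(b)}$ over all blocks. By (2), $\bar\Gamma\le\Gamma$ and $I_{b,kl}\ge a_*M$.

**Proposition 1.** *Let Assumption 1 hold. Fix $\delta$, $B$, $\eta$ and a bound on $|\mathcal S|$. Suppose $\mathcal S$ has delay at most $\Gamma$, where $\Gamma$ is bounded away from zero and $\rho=p\Gamma\to0$. There is a constant $C_0$ such that, if $\max\{n/(1-2\delta),C_0L\}\le N_0\le N$, the following hold uniformly over $(F_t)$.*

*(a) With $M=\sqrt L$, the real-time rule has $R\le pL\bar\Gamma/(1-\delta)+o(\rho L)$ and $S\le(1+o(1))p$.*

*(b) With $M$ a sufficiently large constant, the retrospective rule has $R=O(\rho)$.*

The least favorable prior may differ between pairs of clusters. A bounded number of learners nevertheless serves all priors.

**Proposition 2.** *Suppose $\Gamma_n<\infty$ and all finitely supported priors are regular at $n$. For each $\delta>0$ there is a set $\mathcal S$ with delay at most $(1+\delta)\Gamma_n$. The constants $B$, $\eta$ and the bound on $|\mathcal S|$ depend only on $\delta$, $\psi$ and $(q_{kl})$.*

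The last proposition gives the converse and shows that it survives supervision.

**Proposition 3.** *Let Assumption 1 hold. Fix $\delta\in(0,1)$, let $n=(1+\delta)N$, and let $\nu$ be any prior that is regular at $n$. Draw the $F_t$ independently from $\nu$, and put $\rho=p\Gamma_n(\nu)$. Then every procedure has expected misclassification rate at least $c\min\{\rho,1\}$ for large $N$, where $c>0$ is a constant. If $\rho\to0$, every real-time procedure has expected rate at least $(1-o(1))\rho\log(1/\rho)$.*

*The same bounds hold for the time-averaged error probability of a classifier of one unit that is told all memberships of all other units.*

## 4 Two illustrations

### 4.1 Fixed nonparametric classes

For $F\in\mathcal F$, write $\Gamma(F)=\sum_{k\ne l}a_{kl}/\mathrm{KL}(F_l\|F_k)$. This is the constant of Khasminskii and Zeitouni (1996) for known, time-invariant distributions.

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal F$ be a fixed class that is totally bounded in total variation. Suppose the components of each $F$ are mutually absolutely continuous and the divergences $\mathrm{KL}(F_l\|F_k)$, $k\ne l$, are bounded away from zero. Suppose also that the positive part of $\log(dF_l/dF_k)$ is uniformly integrable under $F_l$, over all $F$, $k$ and $l$. Then there is a real-time procedure such that, uniformly over $(F_t)$,*

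$$R\le(1+o(1))\,p\log(1/p)\,\frac1T\sum_{t=1}^T\Gamma(F_t),\qquad S\le(1+o(1))p.\tag{7}$$

*If $F_t\equiv F$, no real-time procedure has a smaller misclassification rate to first order, even if it knows $F$. For each fixed $\delta>0$, (7) with an extra factor $1+\delta$ in the first bound is attained in time polynomial in $N$ and $T$, counting the evaluation of a learner as one operation.*

The conditions cover, for example, a Hölder ball of densities on $[0,1]^D$ that are bounded below by a positive constant and uniformly separated in total variation. Such clusters may have identical means and covariances, so that their centers carry no information.

### 4.2 Gaussian clusters with moving centers

In high dimension, relearning the clusters each period has a first-order cost.

**Corollary 2.** *Let Assumption 1 hold with $K=2$ and $q_{12}=q_{21}=1$. Let $\mathcal F$ consist of all pairs $\mathrm N(\mu_1,\mathbf I_D)$, $\mathrm N(\mu_2,\mathbf I_D)$ with $\|\mu_2-\mu_1\|\ge\Delta$. Suppose $\Delta=O(1)$ and $N\Delta^2\to\infty$, with $D$ arbitrary. Then the conclusions of Theorem 1 hold with*

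$$\rho=\frac{2p\,(\Delta^2+4D/N)}{\Delta^4}.\tag{8}$$

Up to scaling, $p/\rho$ is the effective signal of Ndaoud (2022), which must diverge for a single cross-section to be clustered consistently. Here it only has to dominate $p$, as Kaddouri and Ndaoud (2026) found for one sequence with a fixed mean. For example, take $\Delta=1$, $D=N^2$, $p=N^{-2}$ and $T\gg N^2$. The minimax real-time rate is then $(8+o(1))\log N/N$, although the centers may jump anywhere in every period.

## 5 Conclusion

Under Assumptions 1–3, a one-period supervised problem determines when dynamic clustering is possible, its exact first-order real-time error, and the order of its retrospective error. To first order, the real-time minimax error is unaffected by the lack of labels or by the requirement to avoid flickering.

We have taken the number of clusters and the transition probabilities as known, and have excluded serial dependence given the memberships. Relaxing these restrictions remains open. So does finding fast procedures with the exact constant for classes that grow with $N$.

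## A Proofs of propositions

Throughout, $N$ is large. The positive constants $c$ and $C$ may change from line to line and do not depend on $N$, $M$ or $(F_t)$.

### A.1 Two preliminary lemmas

**Lemma 1.** *Let two mutually absolutely continuous laws have log-likelihood ratio $\lambda$ and divergence $J\in(0,\infty)$, and let them satisfy (6).*

*(a) Every bounded score has gain at most $J$. This part does not use (6).*

*(b) For each $\delta>0$ there are $B$ and $\eta_0>0$, depending only on $\delta$ and $\psi$, such that $\lambda$ clipped to $[-B,B]$ has gain at least $(1-\delta)J$ for all $\eta\le\eta_0$.*

*(c) $J$ is bounded by a constant that depends only on $\psi$. Also $\mathbb E_l\min(\lambda,B)^2\le C_BJ$ for each $B>0$.*

*Proof.* Let $\varphi(z)=ze^z-e^z+1\ge0$, so that $J=\mathbb E_k\varphi(\lambda)$. Without the terms in $\eta$, the gain is $\mathbb E_k[e^\lambda s-e^s+1]$. The integrand is maximal at $s=\lambda$, where it equals $\varphi(\lambda)$. This gives (a).

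For the clipped score, the integrand equals $\varphi(\lambda)$ when $|\lambda|\le B$. It is at least $\varphi(\lambda)-\lambda e^\lambda$ when $\lambda>B$, and at least $\varphi(-B)\ge\varphi(-B)\varphi(\lambda)$ when $\lambda<-B$. Its expectation is therefore at least $(\varphi(-B)-\psi(B))J$, and $\varphi(-B)\uparrow1$ as $B\to\infty$.

We have $\varphi(z)\sim z^2/2$ at zero, $\varphi(z)\to1$ at $-\infty$, and $\varphi(z)\sim ze^z$ at $+\infty$. Hence both $(1+e^z)\min(z^2,B^2)$ and $e^z\min(z,B)^2$ are at most $C_B\varphi(z)$. The first bound shows that the penalty is at most $2\eta C_BJ$, which gives (b). The second gives the moment bound in (c). Finally, $J\le B+\psi(B)J$, so $J\le2B$ whenever $\psi(B)\le1/2$. □

**Lemma 2.** *Let $z_t\in[-B,B]$ be independent, let $V=\sum_t\mathbb Ez_t^2$, and let $|\phi(z)|\le C|z|$ on $[-B,B]$. Then, for some $c=c(\kappa,B,C)>0$,*

$$\mathbb P\Big(\Big|\sum_t\{\phi(z_t)-\mathbb E\phi(z_t)\}\Big|>\kappa(V+M)\Big)\le2e^{-cM}.$$

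*Proof.* The summands are bounded by $2CB$ and have total variance at most $C^2V$. The exponent in Bernstein's inequality is thus at least $c(V+M)$. □

### A.2 Analysis of one block

We work under the conditions of Proposition 1, within one epoch of length $T_1$. Note that $pT_1\to\infty$ and that the epoch has at most $4Le^L$ blocks. A unit *switches* at date $t$ if its membership differs from that at $t-1$. It is a *stayer of $k$* in a stretch of blocks if it belongs to $k$ and has no switch there.

Let $\mathcal H$ be the event that, in every stretch of at most $g+1$ consecutive blocks:

- at most $\zeta v/3$ units of $\mathcal V$ switch;
- each cluster $k$ has at least $3\pi_kv/4$ stayers in $\mathcal V$ and at least $\pi_kn+1$ stayers in $\mathcal A$.

A given unit switches in a given stretch with probability at most $p(g+1)m=O(\rho LM)\to0$. Since $n\le(1-2\delta)N_0$, Hoeffding's inequality gives

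$$\mathbb P(\mathcal H^c)\le CLe^Le^{-cN_0}.\tag{A.1}$$

**Lemma 3.** *Condition on any membership array in $\mathcal H$. There are a constant $M_0$ and a number $\gamma=Ce^{-cM}$ such that, if $M_0\le M\le N_0$, the following hold for every unit $i$ and block $b$.*

*(a) There is an event $\mathcal G_{i,b}$ of probability at least $1-e^{-N_0}$, determined by the block-$b$ data of $(\mathcal A\cup\mathcal V)\setminus\{i\}$, on which every certified partition is accurate. That is, after renaming, all but at most $K\zeta v$ members of each $\mathcal V_k$ are stayers of $k$.*

*(b) A certified partition exists with probability at least $1-\gamma$.*

*Define the ideal evidence by using these true names on $\mathcal G_{i,b}$, and by setting it to $-\infty$ off $\mathcal G_{i,b}$.*

*(c) If $i$ is a stayer of $k$, the ideal evidence satisfies $\mathbb E\exp(E^{kl})\le1$ for all $l\ne k$.*

*(d) If $i$ is a stayer of $l$, then with probability at least $1-\gamma$ the ideal evidence votes for $l$ and satisfies $E^{kl}\ge(1-\delta)I_{b,kl}$ for all $k\ne l$.*

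*Proof.* (a) Condition on the data of $\mathcal A\setminus\{i\}$. This fixes the candidates, of which there are at most $|\mathcal S|(K+1)^{N_0}$. For a candidate $f$, put

$$A_k=\sum_t\int f_t\,dF_{k,t},\qquad A_k'=\sum_t\int(e^{f_t}-1)\,dF_{k,t},\qquad V_k=\sum_t\int f_t^2\,dF_{k,t}.$$

Call a stayer $j$ of $k$ *typical for $f$* if its sums of $f_t(x_{j,t})$, $e^{f_t(x_{j,t})}-1$ and $f_t(x_{j,t})^2$ are within $\kappa(V_k+M)$ of these three means. As $\eta\le1$, a typical stayer satisfies

$$U_j(f)\le A_k-\eta V_k+2\kappa(V_k+M),\qquad W_j(f)\ge A_k'+\eta V_k-2\kappa(V_k+M).\tag{A.2}$$

By Lemma 2, the validation stayers are atypical independently, each with probability at most $6e^{-cM}$. Let $\mathcal G_{i,b}$ be the event that every candidate has at most $\zeta v$ atypical stayers in $\mathcal V\setminus\{i\}$. Since $\delta N_0\le v\le N_0$,

$$\mathbb P(\mathcal G_{i,b}^c)\le|\mathcal S|(K+1)^{N_0}\,2^v\,(6e^{-cM})^{\zeta v}\le e^{-N_0}$$

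once $M$ exceeds a constant.

On this event, take a certified partition. Call a cluster *heavy* in one of its sets if that set contains more than $\zeta v$ stayers of the cluster. Suppose a cluster is heavy in two sets, and let $f$ be the candidate in (3) for these sets. Each of the two sets then contains a stayer of that cluster which is typical for $f$. For these units $j,j'$, (A.2) and $A_k\le A_k'$ give $U_j(f)-W_{j'}(f)\le4\kappa M<\theta$. This contradicts (3).

Every set has at least $\pi_*v/2=10K^2\zeta v$ members, so it has a heavy cluster. There are $K$ sets and $K$ clusters, so each set has exactly one, and these are distinct. The other members of a set number at most $(K-1)\zeta v+\zeta v/3$. This proves (a).

(b) We no longer condition on the training data. Fix training subsets consisting of true stayers, which is possible on $\mathcal H$. Let $f^{kl}$ be the candidate formed from these subsets and the learner that attains $I_{b,kl}$.

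For a validation unit $j$, the variables $z_t=f^{kl}_t(x_{j,t})$ are independent over $t$. By Lemma 2 and $\kappa\le\eta$, each of the following fails with probability at most $2e^{-cM}$:

$$\begin{aligned}U_j(f^{kl})&\ge\sum_t\mathbb E[z_t-2\eta z_t^2]-\kappa M&&\text{for a stayer $j$ of }l,\\ W_j(f^{kl})&\le\sum_t\mathbb E[e^{z_t}-1+2\eta z_t^2]+\kappa M&&\text{for a stayer $j$ of }k.\end{aligned}$$

Call a stayer *sound* if all such inequalities that concern it hold. By (1), sound stayers $j$ of $l$ and $j'$ of $k$ satisfy

$$U_j(f^{kl})-W_{j'}(f^{kl})\ge I_{b,kl}-2\kappa M\ge\theta.\tag{A.3}$$

By Markov's inequality, with probability at least $1-Ce^{-cM}$ at most $\zeta v/3$ stayers in $\mathcal V\setminus\{i\}$ are unsound. Call this event $\mathcal G'$. On $\mathcal G'$, group the sound stayers by true cluster. This omits at most $2\zeta v/3+1\le\zeta v$ units, and each group has at least $3\pi_*v/4-\zeta v\ge\pi_*v/2$ members. By (A.3), this partition is certified.

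(c) Condition on the data of all units other than $i$. We may assume that $\mathcal G_{i,b}$ holds and that a partition was selected. The partition and $\hat f$ are now fixed. More than half of each $\mathcal V_k$ consists of stayers of $k$ that are typical for $\hat f$. So (A.2) also holds for the medians. In particular, $\operatorname{med}_{\mathcal V_k}W(\hat f)+2\kappa M\ge A_k'$. On the other hand,

$$\mathbb E\exp\Big(\sum_t\hat f_t(x_{i,t})\Big)=\prod_t\int e^{\hat f_t}\,dF_{k,t}\le e^{A_k'}.$$

With (4), this proves (c).

(d) Condition in the same way, now on $\mathcal G_{i,b}\cap\mathcal G'$. With probability at least $1-6e^{-cM}$, unit $i$ is typical for $\hat f$. Then (A.2) for the median and $3\kappa\le\eta$ give

$$\sum_t\hat f_t(x_{i,t})\ge A_l-\kappa(V_l+M)\ge\operatorname{med}_{\mathcal V_l}U(\hat f)-3\kappa M.$$

More than half of each set consists of sound stayers of its cluster. By (A.3), the difference of medians is at least $I_{b,kl}-2\kappa M$ for $f^{kl}$, and hence also for $\hat f$. Therefore

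$$E^{kl}\ge I_{b,kl}-7\kappa M\ge(1-\delta)I_{b,kl}>\theta.$$

If this holds for all $k\ne l$, the block votes for $l$ unless $E^{ll'}>\theta$ for some $l'$. By (c), that has probability at most $Ke^{-\theta}$. Adding the failure probabilities proves (d). □

### A.3 Proof of Proposition 1

Take $M$ large enough that Lemma 3 applies with $\gamma\le\gamma_0=(2e)^{-2}$.

**Mapping.** Consider the event that $\mathcal H$ holds, that all $\mathcal G_{i,b}$ hold, and that every $g$ consecutive blocks yield a certified partition. Given the memberships, different blocks are independent. By (A.1) and Lemma 3, the event fails with probability at most

$$CLe^L\big\{e^{-cN_0}+(N_0+1)e^{-N_0}+\gamma^g\big\}\le e^{-2L},$$

provided $C_0$ is large.

On this event, any two consecutive partitions in the list lie in a common stretch of $g+1$ blocks. At most $2(K^2+1)\zeta v+\zeta v/3\le3K^2\zeta v$ validation units switch in that stretch, or are omitted or misplaced by one of the two partitions. Under the true names, the off-diagonal overlaps therefore total at most $3K^2\zeta v$, while each diagonal overlap is at least $7K^2\zeta v$. Maximal overlap thus matches the true names.

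So the evidence used in the epoch equals the ideal evidence up to one permutation. The exceptional event adds at most $e^{-2L}=o(\rho)$ to $R$, and at most $e^{-2L}/m=o(p)$ to $S$. It remains to analyze one unit under the ideal evidence, with an arbitrary initial label.

We condition on a membership array in $\mathcal H$. The resulting bounds are nonnegative functions of the unit's own path, so we may average them without the restriction to $\mathcal H$. Call a block *faulty* if the unit is a stayer in it and the conclusion of Lemma 3(d) fails. Blocks are faulty independently, each with probability at most $\gamma$.

**Part (a).** Here $w=O(\sqrt L)$, $w^2\gamma\to0$ and $mw=O(\Gamma L)$. Since $w\theta\ge L$, any $w$ consecutive votes for $l$ leave the unit with label $l$.

Say that block $b$ has a *false alarm* if, over some sequence of at most $w$ consecutive blocks ending at $b$, the unit is a stayer of $k$ and some $E^{kl}$ sums to at least $L$. By Lemma 3(c), the exponentiated partial sums, taken backwards from $b$ while the unit is a stayer, form a nonnegative supermartingale. The maximal inequality bounds the probability of a false alarm by $Ke^{-L}$.

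An *incident* is the first block of the epoch, a block with a true switch, or a block with a false alarm. After an incident $b$, divide the following blocks into groups of $w$. Let $G_b$ be the index of the first group with no faulty block, counting blocks beyond the epoch as not faulty. Then $G_b$ is independent of the blocks up to $b$, and $\mathbb P(G_b>j)\le(w\gamma)^j$. The *recovery period* of $b$ consists of blocks $b,\dots,b+wG_b$, stopped before the next incident.

Every error in a block, and every label change, lies in a recovery period. Indeed, if no incident intervenes, the label is correct at the end of block $b+wG_b$. A later change uses at most $w$ blocks, all after $b$. The first such change therefore requires a true switch or a false alarm, which is a new incident.

A recovery period contains $O(mw)$ dates in expectation. It contains at most two label changes if $G_b=1$, and at most $1+wG_b$ otherwise, so $O(1)$ changes in expectation.

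Call a switch in block $b$ *isolated* if blocks $b-w,\dots,b+w$ lie in the epoch and contain no other switch of the unit. Since $pmw\to0$, the expected number of incidents other than isolated switches is at most

$$1+O\big((1+pT_1)\,pmw\big)+Ke^{-L}T_1/m=o(pT_1).$$

Here we used $e^{-L}/m\le p/M$. These incidents and the leftover dates contribute $o(\rho LT_1)$ errors and $o(pT_1)$ changes.

Now take an isolated switch from $k$ to $l$ in block $b$. Put $L'=L/(1-\delta)$ and, using only blocks of the epoch,

$$d_{b,kl}=\#\{j\ge1:I_{b+1,kl}+\dots+I_{b+j,kl}<L'\}\le w-1.$$

Suppose that none of the $2w$ neighboring blocks is faulty. The label is then $k$ at the end of block $b-1$. It cannot change at the end of block $b$, because a change needs two equal votes and block $b-1$ voted for $k$. It changes to $l$ by the end of block $b+\max\{2,d_{b,kl}+1\}$, and stays there through block $b+w$. The recovery period thus contains one change and at most $m(d_{b,kl}+3)$ errors. The event that a neighboring block is faulty has probability at most $2w\gamma$, and contributes $O(w^2\gamma)=o(1)$ blocks and changes in expectation.

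Each true switch that is isolated therefore causes $1+o(1)$ changes. Restarts add at most $1/T_0=o(p)$ to $S$. This proves $S\le(1+o(1))p$.

To sum the delays, fix $k,l$ and drop them from the notation. Let $\mathcal P$ be the set of pairs $b\le b'$ with $I_b+\dots+I_{b'}<L'$. Then

$$\sum_bd_b\le|\mathcal P|\le\frac12\sum_{(b,b')\in\mathcal P}\Big(\frac{I_{b'}}{I_b}+\frac{I_b}{I_{b'}}\Big)\le L'\sum_b\frac1{I_b}.$$

For the last step, sum the first ratio over $b'$ and the second over $b$.

A block contains at most $mpa_{kl}$ switches from $k$ to $l$ in expectation. The expected number of errors due to isolated switches is thus at most

$$\sum_b\sum_{k\ne l}m^2pa_{kl}\,(d_{b,kl}+4)\le pL'm\sum_b\Gamma^{(b)}+4pmT_1.$$

Since $pm=o(\rho L)$, summing over epochs and dividing by $T$ proves (a).

**Part (b).** Now $pm=O(\rho)$. The window around block $b$ contains two or more switches of the unit with probability $O((pmg)^2)=o(\rho)$. Suppose it contains at most one, and let $h^*$ be the path of true labels at the ends of the blocks. Let $r$ be the smallest of $g$, the distance from $b$ to the block with the switch (if any), and the distances from $b$ to the first and last blocks of the epoch.

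A path with at most one change is constant on one side of $b$. If it differs from $h^*$ at $b$, it therefore differs from $h^*$ in $j\ge r$ blocks. For it to agree with as many votes as $h^*$ does, at least $j/2-1$ of these blocks must be faulty. This has probability at most $2^j\gamma_0^{j/2-1}=e^{-j}/\gamma_0$.

At most $K^2(2j+1)$ paths lie at distance $j$ from $h^*$, since two such paths with the same pair of labels have change points at most $2j$ apart. The error probability at each date of block $b$ is thus at most $Ce^{-r/2}$, a bound that is trivial for $r=0$. Averaging over dates and membership paths gives

$$R\le C\big(e^{-g/2}+pm+m/T_0\big)+o(\rho)=O(\rho).\qquad\square$$

### A.4 Proof of Proposition 2

We reduce a vector of payoffs to weighted sums, as in Blackwell (1956). Fix $\alpha\in(0,a_*/2)$. By Lemma 1, choose $B$ and $\eta$ such that $\sup_s\Phi_{kl}(s,\nu)\ge(1-\alpha)J_{n,kl}(\nu)$ for all $k\ne l$ and all finitely supported $\nu$. For any numbers $z_{kl}\ge0$, the Cauchy–Schwarz inequality gives

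$$\sum a_{kl}z_{kl}^2J_{n,kl}(\nu)\ge\Big(\sum a_{kl}z_{kl}\Big)^2\Big/\Gamma_n.$$

We use Fan's (1953) minimax theorem in the following form. If a real function on $X\times Y$ is concave and upper semicontinuous on the compact convex set $X$, and affine on the convex set $Y$, then $\max_X\inf_Y=\inf_Y\max_X$.

Take $Y$ to be the finitely supported priors and $X$ the tuples of learners $(s_{kl})$. Give $X$ the weak-* topology of $L^\infty$ of the dominating product measure, in which it is compact. Each gain is concave and continuous in $L^2(P^\nu_{n,k}+P^\nu_{n,l})$ on the set of learners. It is therefore weakly upper semicontinuous in that space, and so upper semicontinuous on $X$. We obtain learners $s^z_{kl}$ with

$$\sum a_{kl}z_{kl}^2\,\Phi_{kl}(s^z_{kl},\nu)\ge(1-\alpha)\Big(\sum a_{kl}z_{kl}\Big)^2\Big/\Gamma_n\quad\text{for all }\nu.\tag{A.4}$$

Let $\mathcal S$ contain the zero learner and all $s^z_{kl}$ for which the entries of $z$ are multiples of $\alpha$ in $[0,1/\alpha]$. Fix $\nu$, and put

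$$y_{kl}=\frac{\Gamma_n}{1-\alpha}\max_{s\in\mathcal S}\Phi_{kl}(s,\nu)\ge0.$$

Let $z_{kl}$ be $1/(y_{kl}+\alpha)$ rounded down to a multiple of $\alpha$. By (A.4),

$$\Big(\sum a_{kl}z_{kl}\Big)^2\le\sum a_{kl}z_{kl}^2y_{kl}\le\sum a_{kl}z_{kl}.$$

Hence $\sum a_{kl}z_{kl}\le1$ and $\sum a_{kl}/(y_{kl}+\alpha)\le1+\alpha$. In particular $y_{kl}+\alpha\ge a_*/2$, so that $y_{kl}\ge(1-2\alpha/a_*)(y_{kl}+\alpha)$. The left side of (2) is therefore at most

$$\frac{1+\alpha}{(1-\alpha)(1-2\alpha/a_*)}\,\Gamma_n.$$

Taking $\alpha$ small completes the proof. □

### A.5 Proof of Proposition 3

Write $\Gamma=\Gamma_n(\nu)$ and $J_{kl}=J_{n,kl}(\nu)$. By Lemma 1(c), $\Gamma\ge c$. By Assumption 1, terms of order $e^{-cN}/p$ are then negligible relative to $\min\{\rho,1\}$. Fix $\alpha\in(0,1/3)$.

**Removing the permutation.** Fix a date $t$. Let $H(\sigma)=\#\{j:\sigma(\hat h_{j,t})\ne h_{j,t}\}$, with minimum $H_*$, and let $H_i(\sigma)$ be the same count without unit $i$. Define distributions on permutations by $\Pi\propto e^{-\alpha H}$ and $\Pi_i\propto e^{-\alpha H_i}$. Draw $\sigma_i\sim\Pi_i$ and set $\tilde h_{i,t}=\sigma_i(\hat h_{i,t})$. This classifier uses only $\hat h_t$ and the memberships of the other units. Since $\Pi_i\le e^\alpha\Pi$, the conditional expected number of its errors over all units is at most $e^\alpha\sum_\sigma\Pi(\sigma)H(\sigma)$.

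With probability $1-O(e^{-cN})$, every cluster has at least $\pi_*N/2$ members. Then $H(\sigma)+H(\sigma')\ge\pi_*N/2$ whenever $\sigma\ne\sigma'$. So if $H(\sigma)>(1+\alpha)H_*$, we have $H(\sigma)\ge\pi_*N/4$ and $\Pi(\sigma)\le e^{-\alpha^2\pi_*N/8}$. It follows that

$$\frac1N\sum_i\mathbb P(\tilde h_{i,t}\ne h_{i,t})\le e^\alpha(1+\alpha)\,\mathbb E\,d(\hat h_t,h_t)+O(e^{-cN}).$$

It therefore suffices to bound the error of a classifier of one unit $i$ that knows all other memberships.

**Reduction to one chain.** Consider a window of $O(1/p)$ dates. At each date $t'$, generate an infinite sample from each $F_{k,t'}$. Give its first terms to the other units in cluster $k$, and let $Z_{t'}$ collect the first $\lfloor\pi_kn\rfloor$ terms of each sample. Outside an event of probability $O(e^{-cN}/p)$, the samples $Z_{t'}$ contain all data of the other units in the window.

Given the path of unit $i$, the pairs $(Z_{t'},x_{i,t'})$ are independent with laws $P^\nu_{n,h_{i,t'}}$. Given the unit's labels at the ends of the window, the data outside the window and the other memberships act only as independent randomization. For a real-time classifier at the last date of the window, it is enough to condition on the first label.

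**Real-time bound.** Let $L=\log(1/\rho)$, $u_{kl}=\lfloor(1-3\alpha)L/J_{kl}\rfloor$ and $u_*=\max u_{kl}$. Then $u_{kl}\to\infty$ and $pu_*\le\rho L/a_*\to0$. Take $t>u_*$ and condition on $h_{i,t-u_*}=k$.

Let $P_0$ be the law of the observations under the constant path, which has probability $1-o(1)$. For $1\le u\le u_{kl}$, let $P_{l,u}$ be the law under the path with one switch whose last $u$ labels equal $l$. That path has probability $(1-o(1))pq_{kl}$.

Under $P_{l,u}$, the ratio $\Lambda=\log(dP_{l,u}/dP_0)$ is a sum of $u$ independent copies of $\lambda$. Use $\lambda\le\min(\lambda,B)+\lambda\mathbf 1\{\lambda>B\}$. Chebyshev's inequality with Lemma 1(c) for the first part, and Markov's inequality with (6) for the second, give

$$P_{l,u}\big(\Lambda>(1-\alpha)L\big)\le\frac{C_B}{\alpha^2L}+\frac{\psi(B)}\alpha.$$

As $B$ is arbitrary, the left side is $o(1)$ uniformly in $u$. For the event $\mathcal E$ that the classifier does not report $k$, we obtain $P_{l,u}(\mathcal E)\le o(1)+e^{(1-\alpha)L}P_0(\mathcal E)$. The conditional error probability is thus at least

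$$(1-o(1))\Big[P_0(\mathcal E)+\sum_{l\ne k}pq_{kl}u_{kl}\big\{1-o(1)-e^{(1-\alpha)L}P_0(\mathcal E)\big\}\Big].$$

The coefficient of $P_0(\mathcal E)$ is nonnegative, because $pu_*e^{(1-\alpha)L}=O(Le^{-\alpha L})\to0$. Averaging over $k$ gives the lower bound $(1-3\alpha-o(1))\rho L$. It holds at all but $o(T)$ dates, and $\alpha$ is arbitrary.

**Bound for all procedures.** Choose $k\ne l$ with $J_{kl}\le1/\Gamma$, and now put $u_*=\lceil\min\{\Gamma,1/p\}\rceil$. Take $u_*<t\le T-u_*$, which covers all but $o(T)$ dates. For $u=1,\dots,u_*$, pair the two paths on $[t-u_*,t+u_*]$ that switch once from $k$ to $l$, at dates $t-u+1$ and $t+u$ respectively.

Each of these paths has probability at least $cp$. Paired paths have the same end labels and disagree at $t$. The divergence between their observation laws is at most $2u_*/\Gamma\le C$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Summing over the pairs shows that the error probability at $t$ is at least $cpu_*\ge c\min\{\rho,1\}$. □

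### A.6 Proof of Theorem 1

Suppose $\rho\to0$ and fix a small $\delta$. Apply Proposition 2 with $n=(1-2\delta)N$, and then Proposition 1 with $N_0=N$ and $\Gamma=(1+\delta)\Gamma_n$. By Assumption 3, $\Gamma/\Gamma_N$ is bounded, so $L=\log(1/\rho)+O(1)$. By Lemma 1(c) and Assumption 1, $L=o(N)$, as required. For the lower bounds, apply Proposition 3 to a finitely supported prior with $\Gamma_{(1+\delta)N}(\nu)\ge(1-\delta)\Gamma_{(1+\delta)N}$. This gives

$$(1-\delta)\frac{\Gamma_{(1+\delta)N}}{\Gamma_N}-o(1)\le\frac{R^{\rm rt}}{\rho\log(1/\rho)}\le\frac{1+\delta}{1-\delta}\cdot\frac{\Gamma_{(1-2\delta)N}}{\Gamma_N}+o(1).$$

Part (a) follows from Assumption 3. Letting $\delta$ decrease sufficiently slowly with $N$ yields one procedure that attains both the rate and the bound on $S$.

In (b), the lower bound is Proposition 3, which does not require $\rho\to0$. If $R^{\rm all}/\min\{\rho,1\}$ tended to infinity along a subsequence, then $\rho\to0$ along it, because $R^{\rm all}\le1$. This would contradict Proposition 1(b). The final claim follows from (a), (b) and $R^{\rm all}\le R^{\rm rt}$. □

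### A.7 Proof of Corollary 1

Write $J_{kl}(F)=\mathrm{KL}(F_l\|F_k)$. All point masses are regular with a common $\psi$, so the lower bound is Proposition 3. Also, $\Gamma(F)$ is bounded above and away from zero.

Fix a small $\delta$ and take $B,\eta$ from Lemma 1(b). For a given pair $k,l$, let $s_F$ be the clipped log-likelihood ratio of $F$. Measure the distance between tuples by the largest total variation distance between their components, and take a finite $\alpha$-net of $\mathcal F$.

From the labeled sample, select the net point $\hat F$ that is closest to the empirical laws, uniformly over the finitely many sets on which one net density exceeds another (Yatracos, 1985). By the triangle inequality and Hoeffding's inequality, there is a constant $n$ for which $\hat F$ lies within $4\alpha$ of $F$ with probability at least $1-\alpha$, uniformly in $F$.

The gain of a fixed bounded function is Lipschitz in $F$. On the event just described, Lemma 1 thus gives, for each realized $\hat F$,

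$$\Phi_{kl}(s_{\hat F},F)\ge(1-\delta)J_{kl}(\hat F)-C\alpha\ge(1-\delta)\Phi_{kl}(s_F,\hat F)-C\alpha\ge(1-\delta)^2J_{kl}(F)-2C\alpha.$$

Off this event the gain is at least $-C$. For small $\alpha$, the learner $s_{\hat F}$ therefore has gain at least $(1-3\delta)J_{kl}(F)$ for every $F$.

Let $\mathcal S$ consist of these $K(K-1)$ learners. By convexity of $x\mapsto1/x$, its delay is at most the constant $\sup_F\Gamma(F)/(1-3\delta)$. Likewise, $(1-3\delta)\Gamma^{(b)}$ is at most the block average of $\Gamma(F_t)$. The blocks cover all but $o(T)$ dates, and $L=\log(1/p)+O(1)$. Proposition 1 now gives (7) up to a factor $1+O(\delta)$ in the first bound. Letting $\delta\downarrow0$ slowly removes this factor.

For fixed $\delta$, the sample size $n$ is constant, so we may take $N_0=\lceil C_0L\rceil$. The searches in one block then cost $e^{O(L)}=p^{-O(1)}\le T^{O(1)}$ operations per unit. □

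### A.8 Proof of Corollary 2

Let $n$ be a fixed multiple of $N$, and put $\tau=2/\lfloor n/2\rfloor$ and $\beta=\Delta^2/\sqrt{\Delta^2+\tau D}$. Note that $\tau/\Delta^2\to0$. Write $\mu=\mu_2-\mu_1$. Let $\hat\mu\sim\mathrm N(\mu,\tau\mathbf I_D)$ be the difference of the two training means, and let $\bar\mu$ be their average, which is independent of $\hat\mu$. Put $u=\hat\mu/\|\hat\mu\|$ and $r=\langle u,\mu\rangle$.

**The learned separation.** If $\|\mu\|=\Delta'\ge\Delta$, then $r$ is distributed as

$$r(\Delta')=\frac{\Delta'(\Delta'+\sqrt\tau\,\xi)}{\sqrt{(\Delta'+\sqrt\tau\,\xi)^2+\tau Y}},$$

where $\xi\sim\mathrm N(0,1)$ and $Y\sim\chi^2_{D-1}$ are independent. Since $\tau(Y-D)/(\Delta^2+\tau D)\to0$ in probability, $r(\Delta)/\beta\to1$ in probability.

If $\tau D\le\Delta^2$, then $r(\Delta)^2/\beta^2\le2$. Otherwise $D>\Delta^2/\tau\to\infty$, and $r(\Delta)^2/\beta^2\le2(1+\sqrt\tau\xi/\Delta)^2D/Y$, which is bounded in $L^2$. Hence $r(\Delta)/\beta\to1$ in $L^2$.

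The map $z\mapsto z/\sqrt{z^2+\tau Y}$ is odd and nondecreasing. So $r(\Delta')\ge r(\Delta)$ if $\Delta'+\sqrt\tau\xi\ge0$. Otherwise $r(\Delta)\le0$ and $r(\Delta')\ge-\sqrt\tau|\xi|\,|r(\Delta)|/\Delta$. Uniformly in $\Delta'\ge\Delta$, therefore,

$$\mathbb E\big(\beta-r(\Delta')\big)_+\le\mathbb E|\beta-r(\Delta)|+\frac{\sqrt\tau}\Delta\,\mathbb E|\xi\,r(\Delta)|=o(\beta).\tag{A.5}$$

**A criterion for (6).** For any two mutually absolutely continuous laws,

$$\mathbb E_l\big[\lambda\mathbf 1\{\lambda>B\}\big]\le\chi^2\cdot\sup_{z>B}\frac{ze^z}{(e^z-1)^2},\qquad\chi^2=\mathbb E_k(e^\lambda-1)^2.$$

Thus $\chi^2\le CJ$ implies (6). This covers two Gaussian laws with equal variances and a bounded standardized distance.

**Upper bound.** Given $\hat\mu$, the variable $y=\langle u,x-\bar\mu\rangle$ has law $\mathrm N(\pm r/2,\omega^2)$ in the two clusters, where $\omega^2=1+\tau/4\to1$. Let $s$ be $\beta y/\omega^2$ clipped to $[-B,B]$, and take $\mathcal S=\{s,-s\}$. By symmetry, the conditional gain in either direction is

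$$G(r)=\mathbb E\big[s+1-e^{-s}-4\eta s^2\big],\qquad y\sim\mathrm N(r/2,\omega^2).$$

If $8\eta B\le1$, then $G$ is nondecreasing and has Lipschitz constant at most $C\beta$. At $r=\beta$, the score is the clipped log-likelihood ratio of $y$. So Lemma 1(b) gives $G(\beta)\ge(1-\delta)\beta^2/(2\omega^2)$ for suitable fixed $B$ and $\eta$. By (A.5), uniformly over $\mathcal F$,

$$\mathbb E\,G(r)\ge(1-\delta-o(1))\,\beta^2/2.\tag{A.6}$$

Proposition 1 therefore applies with $n=(1-2\delta)N$, $N_0=N$ and $\Gamma=2/\{(1-2\delta)\beta^2\}$.

**Lower bound.** Take $n=(1+\delta)N$. Under the prior $\nu$, let $\mu$ be uniform on the sphere of radius $\Delta$, with $\mu_2=-\mu_1=\mu/2$. The posterior of $\mu$ given $Z$ is invariant under $\mu\mapsto2\langle u,\mu\rangle u-\mu$. Hence the predictive laws of $x$ in clusters 2 and 1 are the posterior mixtures of $\mathrm N(\mu/2,\mathbf I_D)$ and $\mathrm N(\mu/2-ru,\mathbf I_D)$ respectively. Joint convexity of the two divergences gives, in both directions,

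$$J\le\tfrac12\mathbb Er^2=(1+o(1))\,\beta^2/2,\qquad\chi^2\le\mathbb E\big(e^{r^2}-1\big)\le C\beta^2,$$

where we used $|r|\le\Delta=O(1)$. By (A.6) and Lemma 1(a), we also have $J\ge\beta^2/4$. So $\nu$ is regular, and Proposition 3 applies with $(2-o(1))/\beta^2\le\Gamma_n(\nu)\le4/\beta^2$.

For both choices of $n$, the quantity $2p/\beta^2$ equals (8) up to a factor $1+O(\delta)+o(1)$. The argument of Section A.6 completes the proof. □
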